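# Sharp Error Bounds for Line Decomposition of Strongly Convex Multiobjective Problems on a Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line decomposition algorithm approximates the efficient set of a multiobjective optimization problem (MOP) by intersecting unions of efficient line segments. Its existing error bound covers one union, but not the intersection that the algorithm returns. We bound the total error for $p\ge2$ twice continuously differentiable objectives with positive definite Hessians on a hypercube in $\mathbb R^n$, $n\ge2$. When intersections are taken with a suitable tolerance proportional to the mesh size $h$, an explicit set of at most $k$ directions gives Hausdorff error $O(k^{-1/(q-1)}+h)$, where $q=\min\{n,p\}$. For one fixed quadratic problem, no choice of directions improves this exponent. For two objectives and large $k$, the optimal worst-case error due to the directions is of order $n^2\log n/k$. Finally, for strictly convex biobjective quadratic problems whose efficient set lies in the interior of the hypercube, finitely many directions recover that set exactly if and only if it is a line segment.

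**Keywords.** Decision-space decomposition; Efficient set; Error bound; Multiobjective line search.

**2020 Mathematics Subject Classification.** 90C29, 90C25.

## 1. Introduction

Decomposition replaces a difficult optimization problem by many simple ones. For MOPs, particularly simple subproblems arise from restricting the decision variable to a line. Soriano, Mitkovski, and Wiecek [1, 2] showed that the efficient set can be recovered from such subproblems. One collects the efficient points of all lines in a given direction, and then intersects these collections over all directions. An implementation uses $k$ directions and only the lines through a grid of mesh size $h$.

The main result of [1], Theorem 4.1, bounds the error of the collection computed for one direction $d$ by $Ch\max\{1/|d_i|:d_i\ne0\}$, with an unspecified constant $C$. For the intersection, only convergence without a rate is available [2]. Three issues are left open in [1]: the error of the final output, the selection of directions when $n\geq3$, and whether every MOP has a set of "perfect" directions.

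Related difficulties appear in other methods. Stationarity on each block of a partition of the variables does not imply Pareto stationarity [3]. Complexity analyses of multiobjective direct search assume that the poll directions approximate the criticality measure well enough [4, 5]. For two objectives at an interior point, finding a common descent direction amounts to hitting a spherical slice, and the optimal dispersion of $k$ points with respect to slices is of order $1/k$ [6, 7]. These works do not bound the error of line decomposition.

The goal of this paper is to settle the three issues for smooth objectives with positive definite Hessians on a hypercube. We first replace the bound of [1] by an explicit one that does not depend on $d$. We then bound the error of the final output, with the intersection taken up to a tolerance. For $p\le n$, the exponent of $k$ in this bound depends on the number of objectives and not on the dimension. Lower bounds show that the exponent is optimal and that perfect directions need not exist. For biobjective quadratic problems with an interior efficient set, we determine exactly when they do.

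Section 2 fixes the notation and Section 3 describes the algorithm and its directions. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. Multiobjective optimization

Let $n,p\ge2$, $q:=\min\{n,p\}$, and $X:=[l,u]^n$ with $l<u$. We consider
$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in X.$$
A point $x\in Y\subseteq X$ is *efficient in* $Y$ if no $y\in Y$ satisfies $f_r(y)\le f_r(x)$ for all $r\in[p]$ with one strict inequality. These points form the set $\mathscr E(Y)$. The norm is Euclidean, and $\Delta_H$ is the Hausdorff distance, taken to be infinite if one of the sets is empty. Except in Example 4.1, we make the following assumption.

**Assumption 2.1.** Each $f_r$ is twice continuously differentiable near $X$, and there are constants $0<\mu\le L$ and $G$ such that
$$\mu I\preceq\nabla^2f_r(x)\preceq LI,\qquad \|\nabla f_r(x)\|\le G\qquad(x\in X).$$

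Such constants exist whenever the Hessians are positive definite on $X$. We write $\kappa:=L/\mu$.

Let $\Lambda$ be the unit simplex in $\mathbb R^p$ and $f_\lambda:=\sum_r\lambda_rf_r$. We use the weighted-sum theorem for strictly convex objectives [8, Chapter 3]: if $Y\subseteq X$ is nonempty, compact, and convex, then
$$\mathscr E(Y)=\Big\{\arg\min_{Y}f_\lambda:\lambda\in\Lambda\Big\}.\tag{2.1}$$

### 2.2. Line decomposition

For $m\ge2$, let $X^m$ be the uniform grid in $X$ with $m$ points per coordinate, including $l$ and $u$. Its mesh size is $h:=(u-l)/(m-1)$. For $d\in\mathbb S^{n-1}$ and $x\in X$, put $X(d,x):=(x+\mathbb Rd)\cap X$ and
$$U(d):=\bigcup_{x\in X}\mathscr E(X(d,x)),\qquad U_m(d):=\bigcup_{x\in X^m}\mathscr E(X(d,x)).$$
These are the two sets compared in [1, Theorem 4.1]. For a finite set $S\subseteq\mathbb S^{n-1}$, define
$$E_S:=\bigcap_{d\in S}U(d)\supseteq\mathscr E(X),\qquad \pm S:=S\cup(-S).$$
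We call $S$ *perfect* if $E_S=\mathscr E(X)$.

### 2.3. First-order conditions

The cone of feasible directions at $x\in X$ is
$$T(x):=\{v: v_j\ge0\text{ if }x_j=l,\ \ v_j\le0\text{ if }x_j=u\}.$$

**Lemma 2.1.** *A point $x\in X$ lies outside $U(d)$ if and only if some $d'\in\{d,-d\}\cap T(x)$ satisfies $\langle\nabla f_r(x),d'\rangle<0$ for all $r$.*

*Proof.* A short step along such a $d'$ decreases every objective. Conversely, if $y\in X(d,x)$ dominates $x$, then strict convexity gives $\langle\nabla f_r(x),y-x\rangle<f_r(y)-f_r(x)\le0$ for all $r$. □

In this situation we say that $d$ *removes* $x$. The next lemma is a standard type of error bound; compare [9].

**Lemma 2.2.** *For every $x\in X$ there is $v\in T(x)$ with $\|v\|\le1$ and $\langle\nabla f_r(x),v\rangle\le-\mu\operatorname{dist}(x,\mathscr E(X))$ for all $r$.*

*Proof.* Let $x_\lambda\in\mathscr E(X)$ minimize $f_\lambda$ on $X$. Then
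$$\langle\nabla f_\lambda(x),x_\lambda-x\rangle\le\langle\nabla f_\lambda(x_\lambda),x_\lambda-x\rangle-\mu\|x_\lambda-x\|^2\le-\mu\|x_\lambda-x\|^2.$$
So for every $\lambda\in\Lambda$, the minimum of $\langle\nabla f_\lambda(x),v\rangle$ over $v\in T(x)$ with $\|v\|\le1$ is at most $-\mu\operatorname{dist}(x,\mathscr E(X))$. The minimax theorem gives one $v$ for all $\lambda$. □

## 3. Line Decomposition Algorithm

Each $\mathscr E(X(d,x))$ is a closed segment obtained from $p$ single-objective line searches [10]. Since finite families of segments rarely meet, the implementation in [1, Section 5.4] intersects them with a tolerance and then clusters the intersection points. We analyze the following precise tolerance rule, which has no clustering step.

> **Algorithm: Line decomposition with tolerance**
>
> **Input:** $f$, $X$, directions $S=\{d^1,\dots,d^k\}$, grid parameter $m$, tolerance $\tau\ge0$.
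>
> 1. Set $E=U_m(d^1)$.
> 2. For $i=2,\dots,k$, compute $U_m(d^i)$ and set $E=\{x\in E:\operatorname{dist}(x,U_m(d^i))\le\tau\}$.
>
> **Output:** $E=E(S,m,\tau)$.

The $\tau$-neighborhood of a segment is convex, so $E$ remains a finite union of segments.

We propose directions that are sparse and are sampled at several scales.

**Definition 3.1.** Let $J:=\lceil\log_4n\rceil$, $\ell_n:=J+1$, and $M\geq1$ be an integer. Consider the vectors $(2^{\nu_1}a_1,\dots,2^{\nu_n}a_n)$, where $\nu_j\in\{0,\dots,J\}$ and $a\in\mathbb Z^n$ has at most $q$ nonzero entries and $\|a\|_1=(q-1)M$. The set $S_M$ is obtained by normalizing these vectors and keeping one from each antipodal pair.

The set $S_M$ does not depend on the objective functions and contains the coordinate directions, up to sign.

**Proposition 3.1.** $|S_M|\le\binom nq(22M\ell_n)^{q-1}$.

*Proof.* Fix $q$ indices containing the support of $a$. The absolute values of the entries can be chosen in $\binom{(q-1)(M+1)}{q-1}\le(2eM)^{q-1}$ ways. Up to a common sign, their signs can be chosen in $2^{q-1}$ ways. A common shift makes the least of the $q$ exponents zero, which leaves at most $q\ell_n^{q-1}\le(2\ell_n)^{q-1}$ choices. Finally, $8e<22$. □

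## 4. Error Analysis

We first bound the error of one iteration. We then measure the quality of a set of directions in Propositions 4.2 and 4.3, and control the intersection in Proposition 4.4. These results are combined in Theorem 4.1.

**Proposition 4.1.** *For every $d\in\mathbb S^{n-1}$ and $m\ge2$,*
$$\Delta_H(U_m(d),U(d))\le\rho:=\tfrac12\sqrt{\kappa n}\,h.$$

*Proof.* Clearly $U_m(d)\subseteq U(d)$. Let $x\in U(d)$. By (2.1), $x$ minimizes some $f_\lambda$ on $X(d,x)$. Let $z$ be a grid point nearest to $x$, so that $\|z-x\|\le\sqrt n\,h/2$. Coordinates of $x$ equal to $l$ or $u$ are unchanged in $z$, and hence $T(z)\subseteq T(x)$.

Let $y$ minimize $f_\lambda$ on $X(d,z)$. Then $y\in U_m(d)$. The vector $y-z$ is parallel to $d$ and lies in $T(z)\subseteq T(x)$. The optimality of $x$ and of $y$ therefore gives
$$\langle\nabla f_\lambda(x),y-z\rangle\ge0\ge\langle\nabla f_\lambda(y),y-z\rangle.$$
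Put $H:=\int_0^1\nabla^2f_\lambda(x+t(y-x))\,dt$ and $\|w\|_H^2:=\langle Hw,w\rangle$. Subtracting the two inequalities yields $\langle H(y-x),y-z\rangle\le0$, so
$$\|y-x\|_H^2\le\langle H(y-x),z-x\rangle\le\|y-x\|_H\|z-x\|_H.$$
Since $\mu I\preceq H\preceq LI$, we obtain $\|y-x\|\le\sqrt\kappa\,\|z-x\|\le\rho$. □

This removes the factor $\max 1/|d_i|$ from [1, Theorem 4.1] and makes the constant explicit. That theorem is stated for strictly convex $C^2$ objectives, but its proof relies on [1, Proposition 4.4], which assumes positive definite Hessians. Without this hypothesis, a bound of order $h$ can fail.

**Example 4.1.** On $[-1,1]^2$, let $f_1=f_2=\frac14y^4+\frac12x^2(y-1)^2+7x^2$. The Hessian has a positive first diagonal entry and determinant at least $2x^2+42y^2$, so the function is strictly convex. For $d=(0,1)$, the set $U(d)$ is the curve $y^3=x^2(1-y)$, $0\le y<1$, which contains the origin. If $m\ge4$ is even, every grid abscissa has $|x|\ge h/2$. Each point of $U_m(d)$ then has $y>1/2$ or $y^3\ge h^2/8$. Hence $\Delta_H(U_m(d),U(d))\ge h^{2/3}/2$.

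To treat the intersection, we need a set of directions that detects every sufficiently steep common descent direction.

**Definition 4.1.** Let $\eta,\beta>0$. A finite set $S\subseteq\mathbb S^{n-1}$ is *$(\eta,\beta)$-resolving* if the following holds. Suppose $x\in X$, $v\in T(x)$, $\|v\|\le1$, $\omega>\eta$, and $g_1,\dots,g_p$ are vectors of norm at most one with $\langle g_r,v\rangle\le-\omega$ for all $r$. Then some $d\in\pm S\cap T(x)$ satisfies $\langle g_r,d\rangle\le-(\omega-\eta)/\beta$ for all $r$.

**Proposition 4.2.** *The set $S_M$ is $\big(2\sqrt{5q}/M,\ 2\sqrt{5qn}\big)$-resolving.*

*Proof.* Let $x,v,\omega,g_r$ be as in Definition 4.1, and put $A:=\sqrt{5q}$ and $N:=(q-1)M$.

We first rescale the coordinates. Let $w_j$ be the least number in $\{1,2^{-1},\dots,2^{-J}\}$ that is at least $\max_r|g_{rj}|$. Either $w_j=2^{-J}\le n^{-1/2}$ or $w_j<2\max_r|g_{rj}|$. Thus $\sum_jw_j^2\le\min\{n,1+4p\}\le A^2$, and
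$$0<s:=\sum_jw_j|v_j|\le A.$$
For $j$ in the support of $v$, define
$$c^j:=\operatorname{sgn}(v_j)\,w_j^{-1}(g_{1j},\dots,g_{pj})\in[-1,1]^p.$$
Every entry of the convex combination $\sum_j(w_j|v_j|/s)c^j$ is at most $-\omega/A$.

Next, we reduce the support. Move this point in the direction $-(1,\dots,1)$ as far as possible within the convex hull of the $c^j$. The resulting point lies in a supporting hyperplane of the hull. By Carathéodory's theorem in that hyperplane, it equals a convex combination $\sum_jz_jc^j$ with at most $p$, and hence at most $q$, nonzero coefficients. Its entries are still at most $-\omega/A$.

Finally, round each $Nz_j$ up or down to an integer $a_j$ so that $\sum_ja_j=N$. Then $\sum_j|z_j-a_j/N|\le q/N\le2/M$. Define $y_j:=\operatorname{sgn}(v_j)a_j/(Nw_j)$ on the support of $v$, and $y_j:=0$ elsewhere. Then $y\in T(x)$, $y/\|y\|\in\pm S_M$, and $\|y\|\le2^J\le2\sqrt n$. Moreover,
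$$\langle g_r,y\rangle\le-\frac\omega A+\frac2M=-\frac{\omega-2A/M}{A}<0.$$
Dividing by $\|y\|$ completes the proof. □

The next result covers arbitrary dense sets of directions.

**Proposition 4.3.** *If every unit vector lies within $\delta$ of $\pm S$, then $S$ is $(3\sqrt n\,\delta,1)$-resolving.*

*Proof.* We may assume $\|v\|=1$. Since $\omega\le1$, we may also assume $3\sqrt n\,\delta<1$. Choose $\sigma\in\{-1,1\}^n\cap T(x)$ with $\sigma_jv_j\ge0$ for all $j$. The vector $v+2\delta\sigma$ has norm in $[1,2]$. Its normalization $w$ satisfies $\sigma_jw_j\ge\delta$. Also $\|w-v\|\le2\sqrt n\,\delta$, since projection onto the unit ball is nonexpansive. Any $d\in\pm S$ within $\delta$ of $w$ therefore lies in $T(x)$ and satisfies $\|d-v\|\le3\sqrt n\,\delta$. □

We now bound the distance to $\mathscr E(X)$ of a point that nearly belongs to every $U(d)$. Nearly active bounds are treated as active, as is customary in direct search [11].

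**Proposition 4.4.** *Let $S$ be $(\eta,\beta)$-resolving, $x\in X$, and $\tau\ge0$. If for each $d\in S$ some point of $U(d)$ lies within $\tau$ of $x$, then*
$$\operatorname{dist}(x,\mathscr E(X))\le\eta G/\mu+(\beta+2\sqrt n)\kappa\tau.$$

*Proof.* If $2\tau\ge u-l$, then $X$ has diameter at most $2\sqrt n\,\tau$ and the claim is immediate. Otherwise, obtain $\bar x$ from $x$ by moving each coordinate that is within $\tau$ of $l$ or $u$ to that bound. Then $\|x-\bar x\|\le\sqrt n\,\tau$, and $T(\bar x)\subseteq T(y)$ for every $y\in X$ with $\|y-x\|\le\tau$.

Put $\omega:=\mu\operatorname{dist}(\bar x,\mathscr E(X))-L\sqrt n\,\tau$. Lemma 2.2 at $\bar x$ and the Lipschitz continuity of the gradients give $v\in T(\bar x)$ with $\|v\|\le1$ and $\langle\nabla f_r(x),v\rangle\le-\omega$ for all $r$.

Suppose $\omega>\eta G+\beta L\tau$. Apply Definition 4.1 at $\bar x$ to the vectors $\nabla f_r(x)/G$. This gives $d\in\pm S\cap T(\bar x)$ with $\langle\nabla f_r(x),d\rangle<-L\tau$ for all $r$. Take $y\in U(d)=U(-d)$ within $\tau$ of $x$. Then $d\in T(y)$ and $\langle\nabla f_r(y),d\rangle<0$ for all $r$, contradicting Lemma 2.1.

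Thus $\omega\le\eta G+\beta L\tau$. The claim follows from $\operatorname{dist}(x,\mathscr E(X))\le\sqrt n\,\tau+(\omega+L\sqrt n\,\tau)/\mu$. □

We can now state the main result.

**Theorem 4.1.** *Under Assumption 2.1, let $m\ge2$, $\tau=\sqrt{\kappa n}\,h$, and $E=E(S,m,\tau)$.*

*(i) Let $k\ge\binom nq(22\ell_n)^{q-1}$, and let $M$ be the largest integer with $\binom nq(22M\ell_n)^{q-1}\le k$. Then $S=S_M$ has at most $k$ directions and*
$$\Delta_H(E,\mathscr E(X))\le200\sqrt q\,\ell_n\,\frac G\mu\left(\frac{\binom nq}{k}\right)^{1/(q-1)}+6\sqrt q\,n\,\kappa^{3/2}h.$$

*(ii) If $S$ is any finite set such that every unit vector lies within $\delta$ of $\pm S$, then*
$$\Delta_H(E,\mathscr E(X))\le3\sqrt n\,\frac G\mu\,\delta+3n\kappa^{3/2}h.$$

*Both bounds hold for $E_S$ in place of $E$, without the term in $h$.*

*Proof.* Let $x^*\in E_S$. By Proposition 4.1, each $U_m(d^i)$ has a point $x^i$ within $\rho$ of $x^*$. Since $\|x^1-x^i\|\le2\rho=\tau$, we have $x^1\in E$. Thus
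$$\operatorname{dist}(x^*,E)\le\rho\qquad\text{for all }x^*\in E_S\supseteq\mathscr E(X).\tag{4.1}$$
The number $\rho$ is smaller than the term in $h$ in either bound.

Conversely, each $x\in E$ satisfies the hypothesis of Proposition 4.4. In case (i), we have $M\ge(k/\binom nq)^{1/(q-1)}/(44\ell_n)$. Propositions 3.1 and 4.2 then give the result, because $88\sqrt5<200$ and $2\sqrt{5q}+2\le6\sqrt q$. In case (ii), use Proposition 4.3. For $E_S$, apply Proposition 4.4 with $\tau=0$. □

Uniformly spread directions have $\delta$ of order $k^{-1/(n-1)}$. For $p<n$, the sparse directions in (i) give a better exponent than the one in (ii). In particular, with two objectives they give error $O(1/k+h)$ in every dimension.

## 5. Lower Bounds and Perfect Directions

We first consider directions chosen before the problem is known. We then allow the directions to depend on the problem.

### 5.1. Worst-case problems

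Fix $\mu\le L$ and $G\ge2\mu\sqrt n\,(u-l)$. Let $\mathcal F$ be the class of all $f$ that satisfy Assumption 2.1 with these constants. The following proof uses the deletion method [12].

**Theorem 5.1.** *Let $b:=\lfloor n/q\rfloor$, $\ell':=1+\lfloor\log_4b\rfloor$, and $k\ge n^{q-1}b^q\ell'$. For every $S$ with $1\le|S|\le k$, there is a quadratic $f\in\mathcal F$ such that*
$$\Delta_H(E,\mathscr E(X))\ge\min\left\{u-l,\ \frac{G}{320\,q^{3/2}\mu}\left(\frac{b^q\ell'}{k}\right)^{1/(q-1)}\right\}.$$
*This holds for $E=E_S$, and for $E=E(S,m,\tau)$ with any $m\ge2$ and $\tau\ge0$.*

*Proof.* We construct a problem for which the vertex $x^0:=(l,\dots,l)$ is far from $\mathscr E(X)$ but is not removed. Put
$$\varepsilon:=\frac1{16q}\left(\frac{b^q\ell'}{k}\right)^{1/(q-1)}\le\frac1{16qn},\qquad S_+:=\pm S\cap\mathbb R^n_+.$$
Then $|S_+|\le k$. Fix disjoint sets $B_1,\dots,B_q\subseteq[n]$ of size $b$. Write $d(A):=\sum_{j\in A}d_j$. For each $d\in S_+$, fix an index $j_r(d)$ that maximizes $d_j$ over $B_r$.

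*Step 1: a random choice.* Choose $\nu$ uniformly from $\{0,\dots,\ell'-1\}$ and set $s:=4^\nu\le b$. Given $\nu$, choose the following independently and uniformly: singletons $A_r\subseteq B_r$ and numbers $\theta_r\in[0,1]$ for $r<q$, and a set $A_q\subseteq B_q$ of size $s$. Define the linear forms
$$y_r(d):=e^{\theta_r}d(A_r)\quad(r<q),\qquad y_q(d):=2^{-\nu}d(A_q).$$
Say that $d\in S_+$ *matches* if

(a) $j_r(d)\in A_r$ and $d(A_r)>d(B_r)/2$ for all $r\le q$, and

(b) $|\log(y_r(d)/y_q(d))|\le q\varepsilon$ for all $r<q$.

If $d$ matches, then
$$\frac{e^{-1-q\varepsilon}}2\cdot\frac{d(B_q)}{d_{j_1(d)}}\le2^\nu\le e^{q\varepsilon}\,\frac{d(B_q)}{d_{j_1(d)}}.$$
The ratio of these two bounds is less than $8$, so a fixed $d$ can match for at most three values of $\nu$. Given $\nu$, condition (a) has probability at most $s/b^q$. Given also sets $A_r$ that satisfy (a), condition (b) has probability at most $(2q\varepsilon)^{q-1}$. The number $Z$ of matching directions therefore satisfies
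$$\mathbb E[Z/s]\le\frac{3k(2q\varepsilon)^{q-1}}{b^q\ell'}\le\frac38.$$
Fix an outcome with $Z\le s/2$. Delete from $A_q$ the indices $j_q(d)$ of all matching directions. This leaves a set $A_q'$ with $|A_q'|\ge s/2$.

*Step 2: the problem.* Let $A':=A_1\cup\dots\cup A_{q-1}\cup A_q'$ and $z(d):=n^{-1/2}d([n]\setminus A')$. With $y_{q+1}:=y_1$, define $g_1,\dots,g_q$ by
$$\langle g_r,d\rangle=y_r(d)-e^\varepsilon y_{r+1}(d)+z(d).$$
The forms $y_r$ still use $A_q$, not $A_q'$. We have $\|g_r\|\le e+e^{1+\varepsilon}+1<7$. Set
$$f_r(x):=\frac\mu2\|x-x^0\|^2+\frac G{14}\langle g_r,x-x^0\rangle\quad(r\le q),\qquad f_r:=f_q\quad(r>q).$$
Then $f\in\mathcal F$.

*Step 3: the vertex is not removed.* Suppose that $d\in S_+$ has $\langle g_r,d\rangle<0$ for all $r$. Then $0\le y_r(d)<e^\varepsilon y_{r+1}(d)$ around the cycle. So all $y_r(d)$ are positive, any two have ratio at most $e^{q\varepsilon}$, and (b) holds.

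Let $\bar y:=\max_ry_r(d)$. The inequality for a maximizing $r$ gives $z(d)<(e^\varepsilon-1)\bar y\le2\varepsilon\bar y$. Hence
$$d([n]\setminus A')<\frac{\bar y}{16\sqrt n}.$$
On the other hand, each $A_r$ contains an index $j$ with $d_j\ge\bar y/(3\sqrt n)$. For $r<q$, this follows from $d(A_r)\ge e^{-1-q\varepsilon}\bar y\geq\bar y/3$. For $r=q$, it follows from $d(A_q)/s=y_q(d)/\sqrt s$.

Consequently, $j_r(d)\in A'$ and $d(B_r\setminus A_r)<d(A_r)$ for all $r$. Thus $d$ matches and $j_q(d)\in A_q'$, which contradicts the definition of $A_q'$. By Lemma 2.1, $x^0\in E_S$. Since $x^0$ is a grid point, it also belongs to every $U_m(d^i)$, and hence to $E(S,m,\tau)$.

*Step 4: the vertex is far from $\mathscr E(X)$.* Using indicator vectors, let
$$v:=\sum_{r<q}e^{-\theta_r}\mathbf 1_{A_r}+\frac{2^\nu}{|A_q'|}\mathbf 1_{A_q'}.$$
Then $y_r(v)=1$, $z(v)=0$, and $\|v\|^2\le q+1\le2q$. In particular, $\langle g_r,v\rangle\le-\varepsilon$.

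Let $x^*$ minimize some $f_\lambda$ on $X$. If $\|x^*-x^0\|<u-l$, then $v\in T(x^*)$, and so
$$0\le\langle\nabla f_\lambda(x^*),v\rangle\le\mu\sqrt{2q}\,\|x^*-x^0\|-G\varepsilon/14.$$
Hence $\|x^*-x^0\|\ge\min\{u-l,\ G\varepsilon/(20\sqrt q\,\mu)\}$, and (2.1) completes the proof. □

In the corollary below, $\asymp$ means that the ratio of the two sides lies between two positive constants. In part (i), the first direction is $e_1$, as in the implementation of [1].

**Corollary 5.1.** *Let $k$ be sufficiently large in terms of $n,p,X,\mu,G$.*

*(i) For all $m\ge2$, with constants independent of $k$ and $m$,*
$$\inf_{|S|\le k,\ d^1=e_1,\ \tau\ge0}\ \ \sup_{f\in\mathcal F}\ \Delta_H(E(S,m,\tau),\mathscr E(X))\asymp k^{-1/(q-1)}+h.$$

*(ii) If $p=2$, then, with absolute constants,*
$$\inf_{|S|\le k}\ \sup_{f\in\mathcal F}\ \Delta_H(E_S,\mathscr E(X))\asymp\frac G\mu\cdot\frac{n^2\log n}{k}.$$

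*Proof.* Theorem 4.1 gives the upper bounds, and Theorem 5.1 gives the lower bounds in $k$. For the term $h$, take every objective equal to $\frac\mu2\|x-a\|^2$, where $a$ is the center of a grid cell. Then $\mathscr E(X)=\{a\}$, while every point of $U_m(e_1)$ is at distance at least $\sqrt{n-1}\,h/2$ from $a$. □

For fixed $p\ge3$ and $n\ge p$, the upper and lower bounds for $E_S$ differ by a factor $O((\log n)^{(p-2)/(p-1)})$ when $k$ is large.

### 5.2. A problem without perfect directions

The next result shows that knowing the problem does not improve the exponent in general.

**Theorem 5.2.** *Let $X=[-1,1]^n$, $f_r(x)=\frac12\|x\|^2+\frac12(x_r-1)^2$ for $r\le q$, and $f_r=f_q$ for $r>q$. Every set $S$ of $k\ge1$ directions satisfies*
$$\Delta_H(E_S,\mathscr E(X))\ge\frac{k^{-1/(q-1)}}{100\,q^{5/2}}.$$
*In particular, this problem has no perfect set of directions.*

*Proof.* For $t\in[0,1]^q$, define $x(t)\in\operatorname{int}X$ by $x(t)_i=t_i/(1+t_i)$ for $i\le q$, and $x(t)_i=0$ otherwise. By (2.1), $\mathscr E(X)=\{x(t):\sum_it_i=1\}$.

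Put $\varepsilon:=k^{-1/(q-1)}/(25q^2)$. Let $(t_1,\dots,t_{q-1})$ range over the cube $C:=[\frac1{2q},\frac1q]^{q-1}$, and determine $t_q$ by $\sum_it_i=1+\varepsilon$. Then every $t_i$ lies in $[\frac1{2q},1]$. Since $\|x(t)-x(t')\|\ge\|t-t'\|/4$ on $[0,1]^q$, we have
$$\operatorname{dist}(x(t),\mathscr E(X))\ge\frac{\varepsilon}{4\sqrt q}.$$
It remains to find one such point that is not removed.

Suppose $d$ removes $x(t)$. With $y_i:=d_i/(1+t_i)$ and $\sigma:=\sum_{i\le q}t_iy_i$, we have
$$\langle\nabla f_r(x(t)),d\rangle=\sigma-y_r,\qquad\sum_{r\le q}t_r(\sigma-y_r)=\varepsilon\sigma.$$
The numbers $\sigma-y_r$ have a common strict sign. Hence $\sigma\ne0$ and $0<t_r(1-y_r/\sigma)\le\varepsilon$. Thus $d_r=\sigma(1+t_r)\xi_r$ with $\xi_r\in[1-2q\varepsilon,1]$.

Summing gives $\sum_{i\le q}d_i=\sigma(q+1+\varepsilon)\bar\xi$, with $\bar\xi$ in the same interval. Since $2q\varepsilon\le1/4$,
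$$\left|\frac{(q+1+\varepsilon)d_r}{\sum_{i\le q}d_i}-(1+t_r)\right|=(1+t_r)\left|\frac{\xi_r}{\bar\xi}-1\right|\le6q\varepsilon.$$
The parameters of the points removed by $d$ therefore lie in a cube of side $12q\varepsilon$. The total volume of $k$ such cubes is $(12/(25q))^{q-1}$, which is less than the volume $(2q)^{-(q-1)}$ of $C$. So some $x(t)$ belongs to $E_S$. □

By the argument for (4.1), the same lower bound, reduced by $\rho$, holds for $E(S,m,\tau)$ whenever $\tau\ge2\rho$.

### 5.3. Biobjective quadratic problems

When two quadratic objectives have proportional Hessians, their unconstrained efficient set is a segment [13]. In that case, [1, Example 5.6] uses [2, Theorem 6.1] to select very effective directions. We now classify all strictly convex biobjective quadratic problems with an interior efficient set. The substitution in the proof is modeled on degree elevation of Bézier curves, whose control polygons converge at first order [14].

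**Theorem 5.3.** *Let $p=2$ and $f_r(x)=\frac12\langle Q_r(x-a_r),x-a_r\rangle$, with $Q_r$ symmetric positive definite. Assume $\mathscr E(X)\subseteq\operatorname{int}X$, and put $v:=a_2-a_1$.*

*(i) If $Q_1v$ and $Q_2v$ are linearly dependent, then $\mathscr E(X)$ is the segment $[a_1,a_2]$, and a perfect set of directions exists.*

*(ii) Otherwise, $\mathscr E(X)$ is not a segment, and there are $c,C>0$, depending on the problem, such that for all $k\ge1$,*
$$\frac ck\le\inf_{|S|\le k}\Delta_H(E_S,\mathscr E(X))\le\frac Ck.$$

*Proof.* By (2.1) and the interior assumption, $\mathscr E(X)$ consists of the points where some $\nabla f_\lambda$ vanishes.

(i) If $v\ne0$, then $Q_2v$ is a positive multiple of $Q_1v$. Hence $[a_1,a_2]\subseteq\mathscr E(X)$, and this also holds for $v=0$. Let $V:=\{d:\langle Q_1v,d\rangle=0\}$, so that $\mathbb R^n=\mathbb Rv\oplus V$. Form $S$ from three parts:

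- a set $S_M$, with $M$ so large that $E_{S_M}\subseteq\operatorname{int}X$, which is possible by Theorem 4.1;
- a finite $1/(2\kappa)$-net of the unit sphere of $V$;
- the direction $v/\|v\|$, if $v\ne0$.

Let $x=a_1+\theta v+y\in E_S$ with $y\in V$. If $y\ne0$, take a net point $d$ within $1/(2\kappa)$ of $y/\|y\|$. For $r=1,2$,
$$\langle\nabla f_r(x),d\rangle=\langle Q_ry,d\rangle\ge\mu\|y\|/2>0,$$
so $d$ removes $x$. Thus $y=0$. If $v\neq0$, the derivatives of $f_1$ and $f_2$ along $v$ now have the signs of $\theta$ and $\theta-1$, which forces $\theta\in[0,1]$. Therefore $E_S\subseteq[a_1,a_2]$.

(ii) The upper bound follows from Theorem 4.1, after enlarging $C$ to cover small $k$. For the lower bound, we construct a curve near $\mathscr E(X)$ of which each direction removes only a small part.

Write $v=v_1+\dots+v_t$, where the $v_i$ are eigenvectors of $Q_2^{-1}Q_1$ with distinct eigenvalues $\zeta_i>0$. By hypothesis, $2\le t\le n$. The set $\mathscr E(X)$ consists of $a_2$ and the minimizers of $f_1+sf_2$, namely
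$$\gamma(s)=a_2-\sum_i\frac{\zeta_i}{\zeta_i+s}\,v_i,\qquad s\ge0.$$
The vectors $\gamma'$ and $\gamma''$ are linearly independent, so $\mathscr E(X)$ is not a segment.

Define $D(s):=\prod_i(\zeta_i+s)$, $\Gamma:=D\gamma$, and $R:=-D\,\nabla f_2(\gamma)$. These are polynomials in $s$, with $\deg R\le n-1$, and
$$Q_1(\Gamma-Da_1)=sR,\qquad Q_2(\Gamma-Da_2)=-R.\tag{5.1}$$
For a polynomial $A$, let $A^\varepsilon$ be obtained by replacing each power $s^i$ with $s(s+\varepsilon)\cdots(s+(i-1)\varepsilon)$. This operation is linear and preserves degrees. It also satisfies
$$(sA)^\varepsilon(s)=sA^\varepsilon(s+\varepsilon),\qquad A^\varepsilon(s)=A(s)+\frac{\varepsilon s}2A''(s)+O(\varepsilon^2).$$
For $s\in[1,2]$ and $\varepsilon>0$, we have $D^\varepsilon(s)>0$. Put $x^\varepsilon(s):=\Gamma^\varepsilon(s)/D^\varepsilon(s)$. Uniformly in $s\in[1,2]$,
$$x^\varepsilon(s)=\gamma+\frac{\varepsilon s}2\left(\gamma''+\frac{2D'}D\gamma'\right)+O(\varepsilon^2).\tag{5.2}$$
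In particular, $x^\varepsilon(s)\in\operatorname{int}X$ for small $\varepsilon$.

Applying the substitution to (5.1) gives the exact identities
$$\nabla f_1(x^\varepsilon(s))=\frac{s\,R^\varepsilon(s+\varepsilon)}{D^\varepsilon(s)},\qquad\nabla f_2(x^\varepsilon(s))=-\frac{R^\varepsilon(s)}{D^\varepsilon(s)}.$$
Hence $d$ removes $x^\varepsilon(s)$ only if the polynomial $\langle R^\varepsilon,d\rangle$ takes values of opposite signs at $s$ and $s+\varepsilon$. This polynomial has degree at most $n-1$, so such $s$ form a set of measure at most $(n-1)\varepsilon$. If $\varepsilon\le1/(nk)$, then some $s\in[1,2]$ has $x^\varepsilon(s)\in E_S$.

It remains to bound the distance from this point to $\mathscr E(X)$. Since $v_1,\dots,v_t$ are linearly independent, there are affine functions $\xi_1,\xi_2$ with $\xi_i(a_2)=0$ and $\xi_i(\gamma(s))=1/(\zeta_i+s)$. The polynomial
$$F:=\xi_1-\xi_2-(\zeta_2-\zeta_1)\xi_1\xi_2$$
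vanishes on $\mathscr E(X)$. Differentiating $F(\gamma(s))=0$ once and twice gives
$$\langle\nabla F(\gamma),\gamma'\rangle=0,\qquad\langle\nabla F(\gamma),\gamma''\rangle=\frac{2(\zeta_2-\zeta_1)}{(\zeta_1+s)^2(\zeta_2+s)^2}\ne0.$$
By (5.2), there is $c_1>0$ such that $|F(x^\varepsilon(s))|\ge c_1\varepsilon$ for all $s\in[1,2]$ and all small $\varepsilon$. Since $F$ is Lipschitz on $X$, we obtain $\operatorname{dist}(x^\varepsilon(s),\mathscr E(X))\ge c_2\varepsilon$ for some $c_2>0$. Taking $\varepsilon=\varepsilon_0/k$ with a small fixed $\varepsilon_0\le1/n$ finishes the proof. □

With three objectives, a flat efficient set no longer guarantees perfect directions.

**Example 5.1.** Let $a_1,a_2,a_3$ be the vertices of a nondegenerate triangle $Y$ in the unit disk, and let $K$ be the rotation of $\mathbb R^2$ by $\pi/2$. For $(x,t)\in[-2,2]^2\times[-2,2]$, define
$$f_r(x,t):=\tfrac12\|x-a_r\|^2+t\langle a_r,Kx\rangle+t^2.$$
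The Hessians are positive definite, and $\nabla f_\lambda$ vanishes at $(\sum_r\lambda_ra_r,0)$. Thus $\mathscr E(X)=Y\times\{0\}$.

Let $x$ lie in a fixed closed disk in the interior of $Y$. The derivative of $f_r$ at $(x,\varepsilon)$ along a unit vector $(d,\delta)$ is $\psi(a_r)$, where
$$\psi(a):=\langle x-a,d\rangle+\varepsilon\langle a,Kd\rangle+\delta(\langle a,Kx\rangle+2\varepsilon).$$
If $(d,\delta)$ removes $(x,\varepsilon)$, then the affine function $\psi$ has constant sign on $Y$. Since $\psi(x)=O(\varepsilon)$, its gradient is $O(\varepsilon)$, so $d=\delta Kx+O(\varepsilon)$. For small $\varepsilon$ this forces $|\delta|\ge1/2$, and $x$ lies within $O(\varepsilon)$ of $K^{-1}d/\delta$. Each direction therefore removes a set of area $O(\varepsilon^2)$ from the disk at height $\varepsilon$. Consequently, there is $c>0$ such that any $k$ directions leave an error of at least $ck^{-1/2}$.

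## 6. Conclusion

For smooth objectives with positive definite Hessians on a hypercube, we extended the one-iteration estimate of [1] to the final output of line decomposition with a tolerance. The sparse directions $S_M$ attain the optimal worst-case exponent $1/(\min\{n,p\}-1)$. For two objectives and large $k$, the error due to the directions is also optimal in its dependence on $n$. Perfect directions need not exist for any $n,p\ge2$. For strictly convex biobjective quadratic problems with an interior efficient set, they exist exactly when that set is a segment.

Several questions remain. For $p\ge3$, the bounds leave a logarithmic gap in $n$, and we do not characterize the problems that have perfect directions. The analysis is theoretical and assumes exact line searches. It also keeps the full grid of $m^n$ points, so an adaptive choice of lines would be needed to make the method practical in high dimensions.

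## References

[1] E. Soriano, M. Mitkovski, M.M. Wiecek, A line decomposition algorithm for multiobjective optimization, J. Appl. Numer. Optim. 7 (2025), 421–458.

[2] E. Soriano, M. Mitkovski, M.M. Wiecek, Decision space decomposition for multiobjective optimization, preprint, https://optimization-online.org/?p=29670. Results are cited as reported in [1].

[3] L. Santa Cruz Calderón, J.F. Matos Ascona, V.S. Amaral, D.R. Souza, A block coordinate descent method for nonconvex multiobjective optimization under Hölder continuity, arXiv:2611.33441, 2026.

[4] A.L. Custódio, Y. Diouane, R. Garmanjani, E. Riccietti, Worst-case complexity bounds of directional direct-search methods for multiobjective optimization, J. Optim. Theory Appl. 188 (2021), 73–93.

[5] G. Liuzzi, S. Lucidi, Worst-case complexity analysis of derivative-free methods for multi-objective optimization, arXiv:2505.17594, 2025.

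[6] G. Rote, R.F. Tichy, Spherical dispersion with an application to polygonal approximation of curves, Anz. Österreich. Akad. Wiss. Math.-Natur. Kl. 132 (1995), 3–10.

[7] J. Prochno, D. Rudolf, The minimal spherical dispersion, arXiv:2103.11701, 2021.

[8] M. Ehrgott, Multicriteria Optimization, 2nd ed., Springer, 2005.

[9] H. Tanabe, E.H. Fukuda, N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333, 2020.

[10] D.A.G. Vieira, R.H.C. Takahashi, R.R. Saldanha, Multicriteria optimization with a multiobjective golden section line search, Math. Program. 131 (2012), 131–161.

[11] T.G. Kolda, R.M. Lewis, V. Torczon, Optimization by direct search: new perspectives on some classical and modern methods, SIAM Rev. 45 (2003), 385–482.

[12] N. Alon, J.H. Spencer, The Probabilistic Method, 4th ed., Wiley, 2016.

[13] C. Toure, A. Auger, D. Brockhoff, N. Hansen, On bi-objective convex-quadratic problems, arXiv:1812.00289, 2018.

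[14] H. Prautzsch, L. Kobbelt, Convergence of subdivision and degree elevation, Adv. Comput. Math. 2 (1994), 143–154.
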